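# Fractional Moments on Bandit Problems: Linear Sample Complexity by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan and Ravindran claim that greedy selection on fractional moments of reward differences finds an $\epsilon$-optimal arm among $n$, with probability $1-\delta$, from $O(n)$ samples. We prove this bound by counting the occasions on which a bad arm is overestimated. The argument uses one concentration inequality and one geometric series, and has no elimination rounds. Read without qualification the original claim is false, so we make its hypotheses and stopping rule explicit and show by examples that they cannot be omitted. For arbitrary rewards in $[0,1]$ the same proof gives the optimal order, with at most $n\epsilon^{-2}(2\ln(2/\delta)+4)$ samples.

## 1 INTRODUCTION

In a bandit problem a learner must discover a good action while observing only the rewards of the actions it tries. There are $n\ge2$ arms, and each pull of arm $i$ returns an independent copy of a reward $R_i\in[0,1]$ with mean $\mu_i$. Let arm 1 have the largest mean. Arm $i$ is *$\epsilon$-optimal* if $\mu_i>\mu_1-\epsilon$, and *bad* otherwise. The sample complexity of an algorithm is the number of pulls it takes to return an $\epsilon$-optimal arm with probability at least $1-\delta$, where $\epsilon,\delta\in(0,1)$.

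Equal sampling and a union bound give $O(n\epsilon^{-2}\ln(n/\delta))$. [Even-Dar et al., 2006] removed $n$ from the logarithm by Median Elimination, and [Mannor & Tsitsiklis, 2004] showed that the resulting order is optimal. Knockout tournaments attain the same order [Falahatgar et al., 2017], and [Hassidim et al., 2020] obtained much better constants by more aggressive elimination. The Median Elimination and knockout proofs are the simplest we know, and the former remains in current use [Yao et al., 2026]. Both choose a schedule of accuracies and confidences for about $\log_2 n$ rounds, bound the loss of the best survivor in each round, and then sum the losses, the failure probabilities and the costs.

The closest work to ours concerns greedy play on sample means. [Bayati et al., 2020] and [Jedor et al., 2021] bound its regret by treating the running mean of a good arm as a barrier that bad arms must exceed. [Li et al., 2023] use this barrier to show that equal sampling followed by greedy play needs only a linear budget. Their guarantee is for Gaussian rewards, in the limit $n\to\infty$, with a bounded number of good arms. We use that sampling scheme and that barrier. We also borrow from [Bubeck et al., 2009] the device of returning the arm played at a random time. Our contribution is to observe that together they give the optimal bound in a few lines, for every $n$ and any number of good arms, and that the argument applies to fractional moments.

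[Narayanan & Ravindran, 2012], henceforth NR, score arms by fractional moments of order $\beta$. Their main result is that greedy selection on these scores has sample complexity $O(n)$, and they analyse it for rewards $R_i\in\{0,r_i\}$. We prove it with at most

$$\frac{n}{\Delta^2}\Big(2\ln\frac2\delta+4\Big)\qquad(1)$$

pulls. Here $\Delta=\epsilon$ for $\beta=1$, and for $\beta<1$ it is the constant in NR's own $O(n\ln n)$ bound. Their result cannot be proved exactly as written, and our statement differs from it in three respects.

* We assume explicitly that $r_1\ge r_i$ for bad arms $i$. NR use $r_1>r_i$ in their Section 3.2 without listing it as a hypothesis.
* NR's analysis pulls each arm $l$ times and then decides at once. We let their greedy loop run for a random number of steps, at most $O(n)$, before deciding.
* For $\beta\le1$ we cover the whole range that NR allow. For $\beta>1$ we need a positive margin, which always exists when $\beta<1+e\epsilon$.

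Section 2 describes the algorithm, and Sections 3 and 4 contain the proof, which uses no result of NR. Section 5 shows that the claim fails if any of these three provisions is dropped.

## 2 ALGORITHM & MOTIVATION

Suppose arm $i$ has so far returned $r_{i,1},\dots,r_{i,n_i}$. Fix $\beta>0$ and write $x_+=\max(x,0)$. NR's preference for arm $i$ over arm $j$, and their score for arm $i$, are

$$A_{ij}=\frac1{n_in_j}\sum_{k,m}(r_{i,k}-r_{j,m})_+^\beta,\qquad A_i=\prod_{j\ne i}A_{ij}.$$

Let $\hat w_i=\frac1{n_i}\sum_k r_{i,k}^\beta$ be the empirical fractional moment. We use it to break ties, for which NR give no rule.

**Algorithm 1** Greedy Selection with Random Stopping

---

INITIALIZATION: Pull every arm $l$ times. Draw $\tau$ uniformly from $\{1,\dots,T\}$, independently of all rewards.

LOOP: For $t=1,2,\dots$

1. Let $I_t$ be the arm with the largest $A_i$. Ties go to the larger $\hat w_i$, then to the smaller index.
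2. If $t=\tau$, return $I_t$. Otherwise pull $I_t$ and update the scores.

---

The factor $\ln n$ in the union bound is the price of asking that no bad arm be overestimated. Greedy play does not need this. An overestimated arm that takes the lead is pulled again, which tends to correct its estimate. It is enough that such pulls form a small fraction of the $T$ steps.

## 3 OPTIMALITY

Let $R_i\in\{0,r_i\}$ with $0<r_i\le1$. Put $p_i=P\{R_i=r_i\}$, and let $\hat p_i$ be the current empirical frequency, so that $\mu_i=p_ir_i$ and $\hat w_i=\hat p_ir_i^\beta$. For $r_i\le r_1$ define

$$c_i=\big(r_1^\beta-r_i^\beta-(r_1-r_i)^\beta\big)_+,\qquad D_i(x,y)=xr_1^\beta-yr_i^\beta-c_ixy.$$

For $\beta\le1$, subadditivity of $x^\beta$ gives $c_i=0$. Our hypothesis is that, for some margin $0<\Delta\le1$,

$$r_i\le r_1\quad\text{and}\quad D_i(p_1,p_i)\ge\Delta\qquad\text{for every bad arm }i.\qquad(\mathrm H)$$

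### 3.1 WHEN A BAD ARM CAN BE SELECTED

We show that under (H) a bad arm $i$ can be selected only if

$$\hat p_1\le p_1-\Delta/2\quad\text{or}\quad\hat p_i\ge p_i+\Delta/2.\qquad(2)$$

Like NR, we compare the scores factor by factor. For binary rewards,

$$A_{ij}=\hat w_i\big[1-\hat p_j+\hat p_j(1-r_j/r_i)_+^\beta\big].\qquad(3)$$

In particular $A_{1i}-A_{i1}=\hat w_1-\hat w_i-\hat p_1\hat p_i\big(r_1^\beta-r_i^\beta-(r_1-r_i)^\beta\big)$, so

$$D_i(\hat p_1,\hat p_i)=\min\{\hat w_1-\hat w_i,\ A_{1i}-A_{i1}\}.$$

Suppose (2) fails. Since $0\le c_i\le r_1^\beta-r_i^\beta$, both $\partial D_i/\partial x$ and $-\partial D_i/\partial y$ lie in $[0,1]$ on the unit square. Hence $D_i(\hat p_1,\hat p_i)>D_i(p_1,p_i)-\Delta\ge0$, which means $\hat w_1>\hat w_i$ and $A_{1i}>A_{i1}$.

The bracket in (3) is nonnegative and nondecreasing in $r_i$, so also $A_{1j}\ge A_{ij}$ for $j\ne1,i$. Multiplying gives $A_1\ge A_i$. A tie goes against $i$, so $i$ is not selected.

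### 3.2 VALUES OF THE MARGIN

This subsection translates (H) into NR's parameters. Throughout, $i$ is a bad arm and $r_i\le r_1$.

#### 3.2.1 Case $\beta=1$

Here $D_i(p_1,p_i)=\mu_1-\mu_i$, so we may take $\Delta=\epsilon$.

#### 3.2.2 Case $\beta\ne1$

NR put $\alpha_i=\mu_1\big((r_1/r_i)^{\beta-1}-1\big)$ and require $\alpha_i>-\epsilon$. For $\beta<1$ we have $r_i^{\beta-1}\ge1$, and their requirement gives

$$D_i(p_1,p_i)=r_i^{\beta-1}(\mu_1-\mu_i+\alpha_i)\ge\epsilon+\alpha_i>0.$$

So we may take $\Delta$ to be the least $\epsilon+\alpha_i$ over bad arms.

For $\beta>1$, superadditivity makes the positive part in $c_i$ redundant, so

$$D_i(p_1,p_i)=E\big[(R_1-R_i)_+^\beta-(R_i-R_1)_+^\beta\big].$$

On $(0,1]$ we have $0\le x-x^\beta\le(\beta-1)x\ln(1/x)\le(\beta-1)/e$. So we may take $\Delta=\epsilon-(\beta-1)/e$ whenever this is positive.

## 4 SAMPLE COMPLEXITY

### 4.1 CHERNOFF HOEFFDING BOUNDS UNIFORM IN TIME

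Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $p$, and let $S_k$ be the average of the first $k$. We need the following standard bound. For $a>0$ and $l\ge1$,

$$P\{S_k\ge p+a\text{ for some }k\ge l\}\le e^{-2a^2l},\qquad(4)$$

and symmetrically for $S_k\le p-a$.

To see this, recall that $E\,e^{\lambda(X_1-p)}\le e^{\lambda^2/8}$ for all real $\lambda$ [Hoeffding, 1963]. Thus $M_k=\exp\big(4ak(S_k-p)-2a^2k\big)$ is a nonnegative supermartingale with $M_0=1$. Such a process ever reaches a level $b$ with probability at most $1/b$ [Ville, 1939]. On the event in (4), it reaches $e^{2a^2l}$.

### 4.2 COUNTING THE BAD PULLS

Choose

$$l=\Big\lceil\frac2{\Delta^2}\ln\frac2\delta\Big\rceil,\qquad T=\Big\lceil\frac{3n}{\Delta^2}\Big\rceil,\qquad(5)$$

and put $q=e^{-\Delta^2/2}$. Then $q^l\le\delta/2$, and $e^x\ge1+x$ gives $1/(1-q)\le1+2/\Delta^2\le T/n$.

Draw an infinite sequence of rewards for each arm in advance, and let $\hat p_i(k)$ be the estimate from the first $k$ rewards of arm $i$. Let the loop run forever, so that $I_1,I_2,\dots$ is independent of $\tau$. Define an event and a count:

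$$G=\{\hat p_1(k)>p_1-\Delta/2\text{ for all }k\ge l\},$$

$$N=\#\{(i,k):\ k\ge l,\ \hat p_i(k)\ge p_i+\Delta/2\}.$$

By (4),

$$P(G^c)\le q^l,\qquad E[N]\le n\sum_{k\ge l}q^k\le Tq^l.$$

On $G$, condition (2) says that a bad arm $i$ with $k$ rewards so far can be selected only if $(i,k)$ is counted in $N$. Pulling the arm increases $k$, so no pair is used twice. Thus on $G$ at most $N$ of the selections $I_1,I_2,\dots$ are bad. Since $\tau$ is uniform,

$$P\{I_\tau\text{ is bad}\}\le P(G^c)+\frac{E[N]}T\le2q^l\le\delta.$$

By Markov's inequality, the same sum bounds the probability of $T$ or more bad selections in the whole infinite run. Finally, the algorithm makes at most $nl+T-1$ pulls, which is at most (1). We have proved the main result.

**Theorem.** *Assume (H) and choose $l,T$ by (5). Algorithm 1 makes at most $n\Delta^{-2}(2\ln(2/\delta)+4)$ pulls and returns an $\epsilon$-optimal arm with probability at least $1-\delta$. If the loop is never stopped, then with probability at least $1-\delta$ it selects bad arms fewer than $T$ times, and so eventually selects only $\epsilon$-optimal arms.*

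### 4.3 GENERAL REWARDS

Let the $R_i$ have arbitrary distributions on $[0,1]$. Following [Agrawal & Goyal, 2012], replace each observed reward $x$ by a fresh coin that equals 1 with probability $x$ and 0 otherwise. The means are unchanged, every $r_i$ is 1, and $D_i(p_1,p_i)=\mu_1-\mu_i$. The theorem then holds with $\Delta=\epsilon$ for every instance and every $\beta>0$.

Alternatively, keep the rewards and let $I_t$ be the arm with the largest sample mean. Read $p_i$ and $\hat p_i$ as the true and sample means. Then (2) is immediate with $\Delta=\epsilon$, so Sections 4.1 and 4.2 alone are a complete proof of the bound of [Even-Dar et al., 2006].

For $\delta\le0.05$ the cost is below $4n\epsilon^{-2}\ln(1/\delta)$. The constant that [Hassidim et al., 2020] obtain for all $n$ is 18, although their constants as $n\to\infty$ are smaller than ours.

## 5 EXAMPLES & LIMITS

These examples are not part of the proof. They show why the theorem has the form it does.

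**Deciding at once needs order $n\ln n$ pulls.** Let $\beta>0$, $\epsilon=1/5$ and $1\le l\le\log_4n$. Take all $r_i=1$, $p_1=1/2$, and $p_i=n^{-1/l}\le1/4$ for $i\ge2$. After $l$ pulls of each arm, exactly one bad arm has $\hat p_i=1$ with probability $(1-1/n)^{n-1}\ge1/e$. Independently, $\hat p_1<1$ with probability at least $1/2$. Since $A_{ij}=\hat p_i(1-\hat p_j)$, that bad arm then has the only positive score. The error probability is therefore at least $1/(2e)$. By continuity of the scores, this persists for $1=r_1>\dots>r_n$ close enough to 1, which makes the means distinct.

NR's Section 4.2 reaches the opposite conclusion by counting the edges of a dependency graph as if it had $n$ vertices. It has $l^n$, one for each choice of a reward from every arm. The $l^{n-1}$ choices that share a given reward form a clique, so the effective sample size in their concentration bound is at most $l$.

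**The condition $r_i\le r_1$ cannot be dropped.** Let $\beta=1$ and $\epsilon=1/5$. Arms 1 and 2 always pay $0.5$ and $0.495$. Arm 3 pays 1 with probability $1/4$ and 0 otherwise, so it is bad. Then $A_1\le1/400$, $A_2=0$ and $A_3\ge\hat p_3^2/4$. By (4), with probability at least $1-e^{-l/32}$ we have $\hat p_3>1/8$ at all times after initialization. Arm 3 then has the largest score forever, however further pulls are allocated.

**A margin is needed for $\beta>1$.** Put $\theta=2^\beta/(1+2^\beta)>2/3$. Take two arms, with $r_1=1$, $2/3<p_1<\theta$, $r_2=2/3$ and $p_2=1$. For $\epsilon<p_1-2/3$, arm 2 is bad and NR's condition $\alpha_2>-\epsilon$ holds. But $A_1=\hat p_13^{-\beta}$ and $A_2=(1-\hat p_1)(2/3)^\beta$, so arm 2 leads whenever $\hat p_1<\theta$. By (4) it leads forever with probability tending to 1 as $l\to\infty$.

**One initial pull is not enough.** NR's pseudocode starts with one pull per arm, whereas their analysis and ours use $l$. Let $R_1$ be a fair coin and $R_2=1/4$. With probability $2^{-l}$ all initial rewards of arm 1 are zero, and then $A_1=0<A_2$ forever. For $\epsilon\le1/4$ this forces $l\ge\log_2(1/\delta)$.

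## 6 CONCLUSIONS & FUTURE WORK

Under (H), greedy selection on fractional moments has linear sample complexity. Only the best arm has to be estimated well with high probability. The errors of the other arms enter through their expected number, and the random stopping time turns that expectation into a failure probability. The proof uses the scores only through (2), so it applies to any selection rule with that property. Like NR, we have analysed only greedy selection. Guarantees for their probabilistic variant, which selects arms in proportion to $A_i$, are left for future work.
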